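\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtcolorbox{takeaway}{colback=black!3,colframe=black!50,boxrule=0.6pt}

\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rran}{\mathfrak R^{\rm ran}}
\newcommand{\Rdet}{\mathfrak R^{\rm det}}

\title{\textbf{LLM Evaluation Limits: Repeated Sampling and Rounds of Adaptivity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
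Liu's workload-tail theorem says that a deterministic evaluator with $m$ exact expected-loss scores can do no better, in the worst case, than to recover a binary decision kernel on the $m$ heaviest prompts. We determine how far this limit moves when each score may depend on $r$ independent responses to the same prompt, as pass@$r$ and majority voting do. For a fixed deterministic battery of scores it does not move at all. For a randomized evaluator with a fixed number $k$ of rounds, the number of prompts recovered to constant accuracy is $\Theta(m\,r^{k/(k+1)})$, uniformly over workloads, $r\ge1$ and $m\ge k$. For a deterministic evaluator with a fixed number $k\ge2$ of rounds and $m\ge2kr^{1-1/k}$ scores, it is $m\,r^{1-1/k}$ up to a factor $O(\log^{1/k}(er))$. With unlimited rounds it is $O(m^3(r+\log m))$. The upper bounds use the exactness of the scores. The lower bounds assume nothing about their precision or conditioning, and rest on a negative-moment inequality for Jacobians of sums of polynomial curves.
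\end{abstract}

\section{Evaluation as a sampling problem}

A benchmark score compresses the behavior of an LLM on many prompts into one number. Liu~\cite{liu} determined how much of that behavior $m$ such numbers can return when actions are binary. Let $\tau_m(q)$ be the mass that a workload $q$ places outside its $m$ heaviest prompts. The minimax error of a deterministic evaluator with $m$ adaptive exact scores is $\tau_m(q)/2$. The proof uses the fact that an expected loss is affine in the decision kernel.

The scores used to study test-time computation are often not affine. Pass@$r$~\cite{chen} and majority voting~\cite{wang} draw $r$ responses to one prompt and grade them together. Nonlinearity can matter a great deal: about $\log_2n$ adaptive continuous measurements locate a vector in $\R^n$ to any accuracy~\cite{knu}. This raises two questions. How much further into the workload can repeated sampling reach, and what must the evaluator do to obtain the gain?

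The answer keeps the form of Liu's law and changes its index. The effective number of recovered prompts grows in steps:
\begin{equation}
\boxed{\text{fixed battery: } m}
\ \longrightarrow\
\boxed{\text{random battery: } m\sqrt r}
\ \longrightarrow\
\boxed{k\text{ randomized rounds: } m\,r^{k/(k+1)}}
\end{equation}

There are three contributions. First, Theorem~\ref{thm:ran} establishes the randomized law for every fixed $k$, with indices that match up to a constant factor. Second, Proposition~\ref{prop:fixed} and Theorem~\ref{thm:det} show that the deterministic exponent is $(k-1)/k$ once $m$ is large enough relative to $r$. At the level of exponents, randomization is then worth exactly one round. Third, Theorem~\ref{thm:full} shows that for fixed $r$ unlimited adaptivity gives at most a polynomial gain, in contrast with the exponential gain for continuous measurements.

\section{Repeated-sampling probes in LLM evaluation}

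We use the setting of~\cite{liu}. Let $(\mathcal X,q)$ be a standard probability space of prompts, with atoms $x_1,x_2,\ldots$ of masses $p_1\ge p_2\ge\cdots$, padded by zeros. For real $h\ge0$ put $\tau_h(q)=1-\sum_{i\le h}p_i$. A measurable $t:\mathcal X\to[-1,1]$ defines a binary kernel by $d_t(1\mid x)=(1+t(x))/2$. Error is workload-average total variation,
\[
d_q(d_t,d_{\hat t})=\frac12\int|t-\hat t|\,dq .
\]

\begin{definition}[Repeated-sampling probe and radius]
An \emph{$r$-sample probe} is a measurable loss $\ell:\mathcal X\times\{0,1\}^r\to[0,1]$. Its score is the exact value of $\E\,\ell(X,a_1,\ldots,a_r)$, where $X\sim q$ and, given $X$, the responses $a_j$ are independent with law $d_t(\cdot\mid X)$.

A \emph{$k$-round evaluator} submits $k$ batches of probes, each chosen from the scores of the earlier batches, and then outputs $\hat t$. All its choices are measurable. A randomized evaluator may also use a random seed. We write $\Rdet_{m,r,k}(q)$ and $\Rran_{m,r,k}(q)$ for the infimum of $\sup_t\E\,d_q(d_t,d_{\hat t})$ over deterministic and randomized evaluators with at most $m$ probes in total.
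\end{definition}

The evaluator sees scores and never individual responses. The case $k=m$ is unrestricted adaptivity, and Liu's theorem reads $\Rdet_{m,1,m}(q)=\tau_m(q)/2$.

Every score has the form
\begin{equation}
\int f(x,t(x))\,dq(x),\qquad f(x,\cdot)\text{ a polynomial of degree at most }r.
\label{eq:score}
\end{equation}
Conversely, let $f_1,\ldots,f_n$ be polynomials of degree at most $r$. Expanding them in the Bernstein basis and rescaling the loss shows that one probe returns $\sum_{i\le n}f_i(t(x_i))$. On a finite workload, our problem is therefore the recovery of a vector from additive polynomial measurements.

\section{Static limits of repeated sampling}

\begin{proposition}[Fixed-battery invariance]
\label{prop:fixed}
For every workload $q$ and all $m,r\ge1$,
\[
\Rdet_{m,r,1}(q)=\tfrac12\tau_m(q).
\]
\end{proposition}
\noindent The proof, an application of the Borsuk--Ulam theorem, is in Appendix~\ref{app:fixed}.

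\paragraph{A random battery.}
Drawing the battery at random changes the answer. A polynomial of degree $r$ can imitate a threshold function with error $e^{-cr\gamma}$ at distance $\gamma$ from the threshold. A random threshold typically stays at distance about $1/b$ from $b$ given values $t(x_i)$. A weighted sum of the imitations then carries about $r/b$ reliable digits. Locating the $b$ values to constant accuracy takes about $b$ digits, so one score can serve about $\sqrt r$ prompts. The case $k=1$ of the next theorem shows that no battery does better.

\section{Dynamic limits of repeated sampling}

\subsection{Randomized rounds}

\begin{theorem}[Randomized workload-tail law]
\label{thm:ran}
For every $k\ge1$ and $\delta\in(0,\frac12)$ there are $c,C>0$ with the following property. For every workload $q$ and all $r\ge1$, $m\ge k$, the number $H=m\,r^{k/(k+1)}$ satisfies
\begin{equation}
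\Bigl(\frac12-\delta\Bigr)\tau_{CH}(q)
\ \le\ \Rran_{m,r,k}(q)\ \le\
\frac12\,\tau_{cH}(q)+\delta .
\end{equation}
\end{theorem}
\noindent The lower bounds of this section are proved in Appendices~\ref{app:torus} and~\ref{app:lower}, and the upper bounds in Appendix~\ref{app:upper}.

\begin{takeaway}
\textbf{Rounds set the exchange rate between samples and scores.} With $k$ randomized rounds and constant target accuracy, one exact $r$-sample score is worth $\Theta(r^{k/(k+1)})$ single-sample scores.
\end{takeaway}

\paragraph{Gap widening.}
An adaptive evaluator can spend its reliable digits on finding groups of prompts that avoid a wider gap around the threshold. A wider gap gives more digits in the next round. On a block of $b$ prompts each round multiplies the gap by about $r/b$. Recovery succeeds when $(r/b)^k\approx b$, which gives the exponent.

\paragraph{Outline of the lower bound.}
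An exact score can carry infinitely many bits, so a count of digits is not a proof. Under a suitable prior, we show that after conceding $O(\beta rm)$ prompts in each round, the posterior of the others has a bounded density outside a rare event. The conceded prompts act as noise, and the strength of that noise is a Jacobian determinant. We bound its negative moment of order $\beta$. For $\beta\le1$ this implies that one round multiplies the logarithm of the density bound by $O(1/\beta)$. The evaluator thus gains $O(m\beta r+m\beta^{-k})$ prompts, and we take $\beta=r^{-1/(k+1)}$.

\subsection{Deterministic rounds}

\begin{theorem}[Deterministic workload-tail law]
\label{thm:det}
For every $k\ge2$ and $\delta\in(0,\frac12)$ there are $c,C>0$ with the following property. For every workload $q$ and all $m,r\ge1$, the number $H=m\,r^{1-1/k}$ satisfies
\[
\Rdet_{m,r,k}(q)\ge\Bigl(\frac12-\delta\Bigr)\tau_{CH\log^{1/k}(er)}(q).
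\]
If $m\ge2k\,r^{1-1/k}$, then also $\Rdet_{m,r,k}(q)\le\frac12\tau_{cH}(q)+\delta$.
\end{theorem}

A deterministic evaluator can use its first round to find a good seed. The lower bound shows that, apart from the logarithm, this is the best use of that round.

\subsection{Unrestricted adaptivity}

\begin{theorem}[Polynomial limit for unlimited rounds]
\label{thm:full}
For every $\delta\in(0,\frac12)$ there is $C$ such that, for every workload $q$ and all $m,r\ge1$,
\[
\Rran_{m,r,m}(q)\ge\Bigl(\frac12-\delta\Bigr)\tau_{Cm^3(r+\log m)}(q).
\]
\end{theorem}

Letting $\delta\to0$ shows that the radius is at least half the non-atomic mass of $q$. That floor from~\cite{liu} therefore survives randomization, repeated sampling and adaptivity together.

\begin{corollary}[Probe complexity on a uniform workload]
\label{cor:uniform}
Fix $\varepsilon\in(0,\frac12)$ and let $q$ be uniform on $n$ prompts. The least number of $r$-sample probes with which a randomized $k$-round evaluator attains worst-case expected error $\varepsilon$ is
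\[
\Theta_{k,\varepsilon}\bigl(1+n\,r^{-k/(k+1)}\bigr).
\]
With unlimited rounds it is $\Omega_\varepsilon\bigl((n/(r+\log n))^{1/3}\bigr)$.
\end{corollary}

The case $m=k$ of Theorem~\ref{thm:ran} gives a complementary reading. For $k$ randomized adaptive probes to recover $n$ equally likely prompts, the necessary and sufficient number of samples per prompt has order $n^{1+1/k}$.

\section{Resulting evaluation hierarchy}

The table lists the index of the workload tail, up to constants depending on $k$ and $\delta$, under the conditions on $m$ stated in the theorems.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Evaluator & Attained & Cannot be exceeded\\
\midrule
Deterministic, one round & $m$ & $m$\\
Deterministic, $k\ge2$ rounds & $m\,r^{1-1/k}$ & $m\,r^{1-1/k}\log^{1/k}(er)$\\
Randomized, $k\ge1$ rounds & $m\,r^{k/(k+1)}$ & $m\,r^{k/(k+1)}$\\
Randomized, unlimited rounds & $m\,r^{k/(k+1)}$ for each fixed $k$ & $m^3(r+\log m)$\\
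\bottomrule
\end{tabular}
\end{center}
Two gaps remain. We do not know whether the logarithm in the second row is needed, and we have not determined the order in the last row. The constructions read scores to very high precision. They show that the lower bounds cannot be improved much in the exact model, and are not proposed as practical benchmarks.

\section{Related work}

The closest lines are the workload-tail radius~\cite{liu}, optimal recovery from linear information~\cite{traub}, adaptive continuous measurements~\cite{knu,ullrich,gao}, and inference from repeated LLM samples~\cite{kazdan,singh}. Module~II of the appendix compares the statements and attributes the techniques used in the proofs.

\section{Conclusion}

Repeated sampling can improve the workload-tail radius of a binary kernel, but only together with randomization or adaptivity. For exact scores, a fixed number $k$ of randomized rounds and constant accuracy, it multiplies the recovered head by $\Theta(r^{k/(k+1)})$. The mass beyond that head still determines the error.

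\appendix
\section*{Module I. Proofs}

\section{Fixed batteries}
\label{app:fixed}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Querying the $m$ heaviest atoms and outputting zero elsewhere gives error at most $\tau_m/2$.

For the converse, fix $\varepsilon>0$. Partition $\mathcal X$ into finitely many cells $X_1,\ldots,X_n$, each an atom or a set of mass at most $\varepsilon/m$. Any $m$ cells have total mass at most $1-\tau_m+\varepsilon$. For $z$ in the sphere $S^m$, cut $[0,n]$ into consecutive intervals of lengths $nz_0^2,\ldots,nz_m^2$ and give the $j$th interval the sign of $z_j$. On $X_i$, let $t_z$ be the average of this sign over $[i-1,i]$. The map $z\mapsto t_z$ is continuous and odd, and $|t_z|=1$ outside at most $m$ cells.

By the Borsuk--Ulam theorem, some $t=t_z$ has the same $m$ scores as $-t$. Since $d_q(d_t,d_{-t})\ge\tau_m-\varepsilon$, the error on one of them is at least $(\tau_m-\varepsilon)/2$.
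\end{proof}

\section{Additive systems on the torus}
\label{app:torus}

Let $\T=\R/\mathbb Z$, and let $\omega$ denote Haar probability measure on any power of $\T$. Fix integers $n\ge m\ge1$ and $r\ge1$, and put
\[
\Lambda=\log(4ern/m).
\]
There are at most $(en/m)^m\le e^{m\Lambda}$ subsets of $[n]$ of size at most $m$. For $L\subseteq[n]$, a \emph{system} on $\T^L$ is a map
\[
F(\theta)=\sum_{i\in L}F_i(\theta_i)\in\R^m,
\]
where each component of each $F_i$ is a real trigonometric polynomial of degree at most $r$. Its components are called \emph{rows}, and we pad with zero rows when there are fewer than $m$. For $G\subseteq L$ we write $F_G=\sum_{i\in G}F_i$.

We use three published facts.

\paragraph{Remez inequality.}
If a trigonometric polynomial $Q$ of degree at most $N$ satisfies $|Q|\le1$ on a set of Haar measure $x\in(0,1)$, then $\max|Q|\le\mathsf T_{2N}(1/\sin(\pi x/2))$, where $\mathsf T_{2N}$ is the Chebyshev polynomial~\cite[Theorem~1.1]{ty}. The right side is at most $\cot(\pi x/4)^{2N}$. The tangent lines at $0$ and $1$ of the convex function $\tan(\pi x/4)$ show that it is at least $x^2$ on $[0,1]$. Hence a nonzero $Q\ge0$ of degree at most $2r$ satisfies
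\begin{equation}
\omega\{Q\le y\max Q\}\le y^{1/(8r)},\qquad 0<y\le1.
\label{eq:remez}
\end{equation}

\paragraph{Stable polynomials.}
A polynomial is \emph{stable} if it does not vanish when all variables lie in the open upper half-plane. If the matrices $A_i$ are positive semidefinite with invertible sum, then $\det\sum_iz_iA_i$ is stable. A partial derivative of a stable polynomial is stable or zero~\cite{wagner}. A homogeneous stable polynomial with nonnegative coefficients is log-concave on the open positive orthant~\cite{garding}.

\paragraph{B\'ezout's bound.}
A square polynomial system has at most as many nonsingular solutions as the product of its degrees.

\subsection{Balancing}

A few coordinates may dominate a system by an arbitrarily large factor. We correct this by the reweighting method of Cohen et al.~\cite{cohen}. Below, $\Sigma^+$ is the pseudoinverse.

\begin{lemma}[Balancing]
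\label{lem:balance}
Let $\Xi_i$, $i\in L$, be positive semidefinite $m\times m$ matrices and let $0<\alpha<1$. There are $\rho_i\in\{0\}\cup\{1,\frac12,\frac14,\ldots\}$, Borel in the data, such that at most $4m/\alpha$ of them differ from $1$ and
\[
\rho_i^2\tr(\Sigma^+\Xi_i)\le\alpha\quad\text{for all }i,
\qquad\text{where }\Sigma=\sum_i\rho_i^2\Xi_i .
\]
\end{lemma}

\begin{proof}
Call $\rho_i^2\tr(\Sigma^+\Xi_i)$ the leverage of $i$. Start from $\rho_i=1$, visit the indices cyclically forever, and halve $\rho_i$ whenever the visited index has leverage above $\alpha$.

A halving decreases $\Sigma$ without changing its range, so it increases $\Sigma^+$. The halved index therefore keeps leverage above $\alpha/4$, and no other leverage decreases. The leverages sum to $\operatorname{rank}\Sigma\le m$, so at most $4m/\alpha$ indices are ever halved.

Take the limiting weights. If the limit of $\rho_i$ is positive, then $i$ has leverage at most $\alpha$ at all its late visits. This bound passes to the limit because
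\[
\tr(\Sigma^+\Xi_i)=\sup_Y\bigl\{2\tr(Y^\top\Xi_i^{1/2})-\tr(Y^\top\Sigma Y)\bigr\}
\]
whenever the range of $\Sigma$ contains that of $\Xi_i$, and the right side is lower semicontinuous in $\Sigma$.
\end{proof}

\subsection{Negative moments of the Jacobian}

\begin{lemma}[Determinant inequality]
\label{lem:det}
Let $d\ge1$, and let $w_i:\T\to\R^d$, $i\in L$, be trigonometric polynomials of degree at most $r$. Suppose that $A_i=\int w_iw_i^\top d\omega$ satisfy $\sum_iA_i=I_d$ and $\lambda_i:=\tr A_i\le\alpha<1$. For $\theta\sim\omega$, let $w_S$ be the matrix with columns $w_i(\theta_i)$, $i\in S$, and put
\[
\Delta=\sum_{|S|=d}\det(w_S)^2,\qquad \beta=\frac1{16\alpha r}.
\]
Then $\E\Delta\ge e^{-d}$ and $\E\Delta^{-\beta}\le e^d(en/d)^{2\beta d}$.
\end{lemma}

\begin{proof}
Discard the indices with $\lambda_i=0$. Note that $\sum_i\lambda_i=d$. Define
\[
g(x)=\sum_{|S|=d}\E[\det(w_S)^2]\prod_{i\in S}x_i .
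\]

\emph{Step 1: reduction to scalar weights.}
Put $R=8r$. Let $s_i$ be independent exponential variables of mean $R$, independent of $\theta$, and let $x_i=e^{-s_i}$. Thus $\Pr(x_i\le y)=y^{1/R}$.

Process the indices one at a time. To process $i$, take each term of the current sum with $i\in S$, average it over $\theta_i$, and multiply it by $x_i$. With all other variables fixed, this replaces $a+Q(\theta_i)$ by $a+x_i\int Q\,d\omega$, where $a\ge0$ and $Q\ge0$ has degree at most $2r$. By~\eqref{eq:remez}, $Q(\theta_i)$ is stochastically at least $x_i\max Q\ge x_i\int Q\,d\omega$. No step decreases the negative moment, so
\begin{equation}
\E\Delta^{-\beta}\le\E\,g(x)^{-\beta}.
\label{eq:replace}
\end{equation}

\emph{Step 2: a capacity bound.}
We show that $g$ is log-concave on the positive orthant, that $g(\mathbf 1)\le1$, and that
\begin{equation}
g(z)\ge e^{-d}\prod_iz_i^{\lambda_i}\qquad\text{for all }z>0.
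\label{eq:capacity}
\end{equation}
This step follows Gurvits's method~\cite{gurvits,ao}.

The polynomial $p(z)=\det\sum_iz_iA_i$ is homogeneous and stable. Its coefficients are nonnegative by the Cauchy--Binet formula. Since $p(\mathbf 1)=1$ and $\partial_ip(\mathbf 1)=\lambda_i$, the weighted AM--GM inequality gives $p(z)\ge\prod_iz_i^{\lambda_i}$. The coefficient of $\prod_{i\in S}z_i$ is multilinear in $(A_i)_{i\in S}$ and therefore equals $\E\det(w_S)^2$. So $g$ is obtained from $p$ by deleting, for each $i$ in turn, the monomials divisible by $z_i^2$. In particular $g(\mathbf 1)\le1$.

Each deletion gives a stable polynomial or zero. Indeed, let $f=\sum_{l\le N}a_lz^l$ with $N\ge1$ be stable, where the $a_l$ depend on the other variables. Then $z^Nf(-1/z)$ is stable, and its derivative of order $N-1$ is $(N-1)!\,(Na_0z-a_1)$. Substituting $-1/(Nz)$ for $z$ and multiplying by $-z$ gives $(N-1)!\,(a_0+a_1z)$.

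Now fix positive values of the other variables. Then $f$ is log-concave on $(0,\infty)$. Suppose that $f(z)\ge cz^\lambda$ for all $z>0$, with $c>0$ and $0<\lambda<1$. Letting $z\to0$ shows $a_0>0$. Log-concavity gives $f(z)\le a_0e^{a_1z/a_0}$, so $a_1>0$ as well. At $z=\lambda a_0/a_1$ we obtain $c\le e^\lambda a_0^{1-\lambda}(a_1/\lambda)^\lambda$. By AM--GM,
\[
a_0+a_1z\ge a_0^{1-\lambda}(a_1z/\lambda)^\lambda\ge e^{-\lambda}cz^\lambda .
\]
Thus the deletion for $i$ costs at most a factor $e^{-\lambda_i}$ and leaves a nonzero homogeneous stable polynomial. This proves the claims of this step. Taking $z=\mathbf 1$ gives $\E\Delta\ge e^{-d}$.

\emph{Step 3: two pointwise inequalities.}
With $x_i=e^{-s_i}$, write
\[
Z(s)=-\log g(x),\qquad b_i=\frac{\partial_ig(x)}{g(x)}>0,\qquad \mu_i=x_ib_i=\frac{\partial Z}{\partial s_i}.
\]
Since $g$ is multi-affine and homogeneous, $0\le\mu_i\le1$ and $\sum_i\mu_i=d$. The function $Z$ is concave in $s$, being minus the logarithm of a sum of exponentials, and $Z(0)\ge0$. Hence
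\begin{equation}
\sum_is_i\mu_i\le Z(s).
\label{eq:lowerZ}
\end{equation}
Next take $z_i=\lambda_i/b_i$. Log-concavity gives $\log g(z)\le\log g(x)+\sum_ib_i(z_i-x_i)=\log g(x)$. Combine this with~\eqref{eq:capacity} and $\sum_i\lambda_i\log(1/\lambda_i)\le d\log(n/d)$ to get
\begin{equation}
Z(s)\le d\log(en/d)+\sum_i\lambda_i\log b_i .
\label{eq:upperZ}
\end{equation}

\emph{Step 4: tilting.}
Condition every $s_i$ to lie in $[0,s_*]$, and write $\E_*$ for the resulting expectation. Let $\nu$ have density proportional to $e^{\beta Z}$ with respect to this law.

Fix the coordinates other than $s_i$. The conditional density $f$ of $s_i$ under $\nu$ satisfies $f'=(\beta\mu_i-1/R)f$. Let $\psi(s_i)=\int_0^{s_i}\mu_i$, so that $0\le\psi\le s_i$. Because $\partial_ig$ does not depend on $x_i$, the derivative of $\log b_i$ in $s_i$ is $\mu_i$. At $s_i=0$ we have $b_i=\mu_i\le1$. Therefore $\log b_i\le\psi$.

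Integrating $(\psi f)'$ over $[0,s_*]$ gives a nonnegative number. After averaging over the other coordinates, this says $\E_\nu[\mu_i+\beta\mu_i\psi-\psi/R]\ge0$. Consequently
\[
\E_\nu\log b_i\le\E_\nu\psi\le R\,\E_\nu\mu_i+\beta R\,\E_\nu[s_i\mu_i].
\]
Insert this in~\eqref{eq:upperZ}, and use $\lambda_i\le\alpha$, $\alpha R=1/(2\beta)$ and~\eqref{eq:lowerZ}:
\[
\E_\nu Z\le d\log(en/d)+\frac d{2\beta}+\frac12\E_\nu Z .
\]
Since $Z$ is bounded on the truncated domain, we may rearrange. Nonnegativity of relative entropy then gives
\[
\log\E_*e^{\beta Z}\le\beta\,\E_\nu Z\le d+2\beta d\log(en/d).
\]
Let $s_*\to\infty$ and apply~\eqref{eq:replace}.
\end{proof}

\subsection{One round}

Part (a) of the next lemma bounds the dependence between the scores and most of the coordinates. Part (b) will supply a bad first answer for a deterministic evaluator.

\begin{lemma}[One-round domination]
\label{lem:round}
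Let $F$ be a system on $\T^L$.
\begin{enumerate}
\item[(a)] For $\beta\ge1/r$ there is a set $B\subseteq L$, Borel in $F$, with $|B|\le64\beta rm$ and the following property. For every $u>0$ there are a probability measure $\Gamma$ on $\R^m$ and Borel sets $E_S\subseteq\T^L$, indexed by $S\subseteq L$ with $|S|\le m$, such that $\omega(\bigcup_SE_S)\ge1-e^{-u}$. For $G=L\setminus(B\cup S)$, the image of $\omega|_{E_S}$ under $\theta\mapsto(F(\theta),\theta_G)$ is at most
\[
\exp\bigl((u+m)/\beta+4m\Lambda\bigr)\;\Gamma\otimes\omega .
\]
\item[(b)] There are $y\in\R^m$ and $G\subseteq L$ with $|L\setminus G|\le9m$ such that the projection of $F^{-1}(y)$ to $\T^G$ has measure at least $e^{-3m\Lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:balance} to $\Xi_i=\int F_i'(F_i')^\top d\omega$, with $\alpha=1/(16\beta r)$ for (a) and $\alpha=1/2$ for (b). Let $B=\{i:\rho_i<1\}$, let $V$ be the range of $\Sigma$, and let $d=\dim V\le m$. If $d=0$, then $F$ depends only on $\theta_B$, and both claims hold with $G=L\setminus B$.

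Otherwise choose $W:\R^m\to\R^d$ with $W\Sigma W^\top=I_d$. It is an isomorphism on $V$, and we use it to measure length and volume on translates of $V$. The curves $w_i=\rho_iWF_i'$ satisfy the hypotheses of Lemma~\ref{lem:det}.

\emph{The image of a box is bounded.}
Let $I_i$ be the dyadic arc of length $\rho_i$ containing $\theta_i$, or the point $\theta_i$ if $\rho_i=0$. The box $I=\prod_iI_i$ depends only on $\theta_B$. Let $c(I)$ be the value of $F$ at its lower corner. When $\rho_i>0$, the derivative $F_i'$ takes values in $V$. Hence $F(I)\subseteq c(I)+V$.

Each $w_i$ has at most $2r$ nonzero Fourier coefficients. So for a unit vector $\xi\in\R^d$ and $\theta\in I$,
\[
|\langle\xi,W(F(\theta)-c(I))\rangle|
\le\sum_i\max|\langle\xi,w_i\rangle|
\le\sum_i\sqrt{2r\,\xi^\top A_i\xi}\le\sqrt{2rn}.
\]
Thus $F(I)$ lies in a ball $\mathcal B(I)\subseteq c(I)+V$ of volume at most $(4\pi ern/d)^{d/2}\le e^{m\Lambda}$.

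\emph{Multiplicity is bounded.}
Let $|S|=d$, with $\rho_i>0$ on $S$, and fix $I$ and $\theta_{L\setminus S}$. Parametrize each $I_i$, $i\in S$, linearly by $[0,1)$. The map from these parameters to $WF$ has Jacobian $\det w_S$. Each value has at most $(2r)^d$ preimages with nonzero Jacobian. This is B\'ezout's bound in the variables $\cos2\pi\theta_i$ and $\sin2\pi\theta_i$, with $d$ equations of degree at most $r$ and $d$ circle equations.

\emph{Proof of (a).}
Define $\kappa>0$ by $\binom nd\kappa^2=e^{-(u+d)/\beta}(en/d)^{-2d}$. Set $E_S=\{|\det w_S|\ge\kappa\}$ if $|S|=d$, and $E_S=\varnothing$ otherwise. Outside $\bigcup_SE_S$ we have $\Delta\le\binom nd\kappa^2$. By Lemma~\ref{lem:det} and Markov's inequality, this has probability at most $e^{-u}$.

Given $I$ and $\theta_{L\setminus S}$, the area formula shows that the law of $F$ restricted to $E_S$ has density at most $(2r)^d/\kappa$ on $\mathcal B(I)$. Let $\Gamma$ be the average over $I$ of the uniform law on $\mathcal B(I)$. Since $\theta_G$ is independent of $I$, the claimed domination holds with constant $(2r)^de^{m\Lambda}/\kappa$. Finally, $(2r)^d\le e^{m\Lambda}$ and $\log(1/\kappa)\le(u+m)/(2\beta)+\frac32m\Lambda$.

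\emph{Proof of (b).}
By Lemma~\ref{lem:det}, some $S$ has $\E\det(w_S)^2\ge(e^2n/d)^{-d}$. The trigonometric polynomial $\det w_S$ has at most $(2r)^d$ nonzero coefficients, so its maximum modulus is at most $(2r)^{d/2}$ times its $L_2$ norm. Hence
\[
\E|\det w_S|\ge(2r)^{-d/2}(e^2n/d)^{-d/2}.
\]
Choose arcs $I_i$, $i\in S$, on whose product the average of $|\det w_S|$ is at least this large. Fix $\theta_{B\setminus S}$ arbitrarily. This determines $I$.

Put $G=L\setminus(B\cup S)$. For every $\theta_G$, the area formula shows that the image of $\prod_{i\in S}I_i$ is a subset of $\mathcal B(I)$ of volume at least $(2r)^{-3d/2}(e^2n/d)^{-d/2}\ge e^{-2m\Lambda}$. By Fubini's theorem, some $y\in\mathcal B(I)$ belongs to this image for a set of $\theta_G$ of measure at least $e^{-3m\Lambda}$.
\end{proof}

\subsection{Several rounds}

\begin{proposition}[Small success probability]
\label{prop:rounds}
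Let $0<\delta<\frac14$. Let $\varphi:\T\to[-1,1]$ be odd and continuous, with $\int|\varphi|\,d\omega\ge1-\delta$. Let $0\le\eta_i\le2/n$ and $\sum_i\eta_i\ge1-\delta$. Suppose that $\beta\ge1/r$, $u\ge m$ and
\begin{equation}
\delta^2n\ge130\Bigl[k\beta rm+k(1+2/\beta)^ku+k^2(1+2/\beta)^{k-1}m\Lambda\Bigr].
\label{eq:size}
\end{equation}
A deterministic Borel procedure evaluates at most $m$ rows, in $k$ rounds, at a Haar-distributed $\theta\in\T^n$, and outputs $\hat t\in[-1,1]^n$. Then
\[
\Pr\Bigl\{\sum_i\eta_i|\varphi(\theta_i)-\hat t_i|\le1-4\delta\Bigr\}\le(2k+1)e^{-u}.
\]
\end{proposition}

\begin{proof}
Let $T_j$ be the transcript after round $j$. For $L\subseteq[n]$, fix a regular conditional law $\nu_{j,L}(\cdot\mid T)$ of $\theta_L$ given $T_j=T$, with $\nu_{0,L}=\omega$. This law may be singular, so in place of its density we use the maximal function
\[
M_{j,L}(T,\theta_L)=\sup\bigl\{\nu_{j,L}(J\mid T)/\omega(J):J\ni\theta_L\text{ a dyadic cube}\bigr\}.
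\]
For every $T$ and $a>0$,
\begin{equation}
\omega\{M_{j,L}>a\}\le1/a,
\qquad
\nu_{j,L}(\cdot\mid T)\big|_{\{M_{j,L}\le a\}}\le a\,\omega .
\label{eq:maximal}
\end{equation}
The first bound follows by summing over the maximal cubes whose ratio exceeds $a$. The second follows by splitting open sets into dyadic cubes and using outer regularity.

Set $D_0=0$ and
\[
u_j=D_{j-1}+(j-1)m\Lambda+u,
\qquad
D_j=D_{j-1}+(u_j+m)/\beta+(4+j)m\Lambda+u .
\]

\emph{Claim.}
For $0\le j\le k$ there is a family $\mathcal L_j$ of at most $e^{jm\Lambda}$ subsets of $[n]$, determined measurably by $T_j$, each omitting at most $65j\beta rm$ indices, such that
\[
\Pr\{M_{j,L}(T_j,\theta_L)\le e^{D_j}\text{ for some }L\in\mathcal L_j\}\ge1-2je^{-u}.
\]
For $j=0$ take $\mathcal L_0=\{[n]\}$. For the inductive step, let $F^T$ be the system of all rows used in rounds $1,\ldots,j$ when $T_{j-1}=T$.

We first record a Markov property. Fix $L\subseteq[n]$. Reveal in turn the $L$-part and the $L^c$-part of the scores of each round $1,\ldots,j-1$, and then the $L$-part of round $j$. Each item is a function of the earlier items and of only one of $\theta_L,\theta_{L^c}$. These two vectors therefore stay conditionally independent. The revealed list and the pair $(T_{j-1},F_L^{T_{j-1}}(\theta_L))$ determine each other, and $T_j$ is a function of this pair and $\theta_{L^c}$. Thus the conditional law of $T_j$ given $T_{j-1}=T$ and $\theta_L$ has the form $\mathsf K_{T,L}(\cdot\mid F_L^T(\theta_L))$ for a Markov kernel $\mathsf K_{T,L}$.

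Now condition on $T_{j-1}=T$. For each $L\in\mathcal L_{j-1}$, apply Lemma~\ref{lem:round}(a) to $F_L^T$ with parameter $u_j$. Let $\mathcal L_j$ consist of all the resulting sets $G=L\setminus(B\cup S)$. It has the required size, and $|B\cup S|\le65\beta rm$.

Write $\mathcal E_L=\{M_{j-1,L}\le e^{D_{j-1}}\}$. By~\eqref{eq:maximal},
\[
\Pr\Bigl(\mathcal E_L\setminus\bigcup_SE_S\Bigm|T\Bigr)\le e^{D_{j-1}-u_j}=e^{-(j-1)m\Lambda-u}.
\]
By~\eqref{eq:maximal}, the lemma and the Markov property, the conditional law of $(T_j,\theta_G)$ restricted to $\mathcal E_L\cap E_S$ is at most
\[
\exp\bigl(D_{j-1}+(u_j+m)/\beta+4m\Lambda\bigr)\;(\Gamma\mathsf K_{T,L})\otimes\omega .
\]
The first bound in~\eqref{eq:maximal} holds for every value of $T_j$. It follows that
\[
\Pr\bigl(\mathcal E_L\cap E_S\cap\{M_{j,G}>e^{D_j}\}\bigm|T\bigr)\le e^{-jm\Lambda-u}.
\]
Summing over $L$ and $S$, the step fails with probability at most $2e^{-u}$. This proves the claim.

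\emph{Conclusion.}
Since $u_j\ge m$, the recursion gives $u_{j+1}\le(1+2/\beta)u_j+6km\Lambda+u$ for $j\le k$, with $u_1=u$. By~\eqref{eq:size},
\[
u_{k+1}\le2k(1+2/\beta)^ku+6k^2(1+2/\beta)^{k-1}m\Lambda\le\delta^2n/8 .
\]
Condition on $T_k$, which fixes $\hat t$, and let $L\in\mathcal L_k$. Again by~\eqref{eq:size}, $\sum_{i\in L}\eta_i\ge1-2\delta$. Under $\omega$ the variable $\varphi(\theta_i)$ is symmetric, so $|\varphi(\theta_i)-\hat t_i|$ has mean at least $1-\delta$. The sum $\sum_{i\in L}\eta_i|\varphi(\theta_i)-\hat t_i|$ therefore has $\omega$-mean at least $1-3\delta$. By Hoeffding's inequality, it is at most $1-4\delta$ on a set of $\omega$-measure at most $e^{-\delta^2n/8}$.

Apply~\eqref{eq:maximal} and sum over $\mathcal L_k$. The success probability is at most
\[
2ke^{-u}+e^{km\Lambda+D_k-\delta^2n/8}\le(2k+1)e^{-u}.\qedhere
\]
\end{proof}

\section{Lower bounds for workloads}
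\label{app:lower}

It is enough to treat $\delta<\frac14$ and to obtain the factor $\frac12(1-5\delta)$, since $\delta$ can be rescaled.

\paragraph{Reduction to the torus.}
Let $n$ be an integer, chosen below, and assume $\tau:=\tau_n(q)>0$. There are disjoint cells $X_1,\ldots,X_n$ and weights $\eta_i$ with
\[
q(X_i)\ge\tau\eta_i,\qquad0\le\eta_i\le2/n,\qquad\sum_i\eta_i=1 .
\]
If $p_n\ge\tau/n$, take the $n$ heaviest atoms and $\eta_i=1/n$. Otherwise the rest of the space has mass $\tau$ and all its atoms are lighter than $\tau/n$. Embed it in the real line and cut at the quantiles. This gives $n$ possibly empty cells of mass at most $2\tau/n$, and we take $\eta_i=q(X_i)/\tau$.

Let $\varphi$ be a Fej\'er mean of $\operatorname{sign}\sin2\pi\theta$ with $\int|\varphi|\,d\omega\ge1-\delta$. Its degree depends only on $\delta$. Let $t_\theta$ equal $\varphi(\theta_i)$ on $X_i$ and zero elsewhere. By~\eqref{eq:score}, every score of $t_\theta$ is a row of degree at most $r'=r\deg\varphi$. We use Appendix~\ref{app:torus} with $r'$ in place of $r$.

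Let $\hat t_i$ be the average of the output over $X_i$, or zero if $X_i$ is null. Jensen's inequality gives
\begin{equation}
d_q(d_{t_\theta},d_{\hat t})\ge\frac\tau2\sum_i\eta_i|\varphi(\theta_i)-\hat t_i| .
\label{eq:cells}
\end{equation}
In the next three proofs, $C_1\ge1$ is a large constant, and implied constants do not depend on it.

\begin{proof}[Lower bound in Theorem~\ref{thm:ran}]
Take
\[
\beta=r^{-1/(k+1)},\qquad u=m+\log\frac{2k+1}\delta,\qquad n=\lceil C_1H\rceil .
\]
Then $m\beta r=m\beta^{-k}=H$ and $\beta\Lambda=O_{k,\delta}(1+\log C_1)$. The bracket in~\eqref{eq:size} is $O_{k,\delta}(H(1+\log C_1))$, so~\eqref{eq:size} holds for large $C_1$. For every fixed seed, Proposition~\ref{prop:rounds} and~\eqref{eq:cells} show that the error averaged over $\theta$ is at least $\frac\tau2(1-4\delta)(1-\delta)$. Averaging over the seed gives a $\theta$ whose expected error is at least this large.
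\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Take $k=\beta=m$, the same $u$, and $n=\lceil C_1m^3(r+\log m)\rceil$. Now $(1+2/\beta)^k\le e^2$, $u=O_\delta(m)$ and $\Lambda=O_\delta(r+\log m+\log C_1)$. The bracket in~\eqref{eq:size} is $O_\delta(m^3(r+\Lambda))$. Hence~\eqref{eq:size} holds for large $C_1$, and we conclude as before.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:det}]
Take
\[
\beta=\Bigl(\frac{\log(er)}r\Bigr)^{1/k}\in[1/r,1],\qquad n=\lceil C_1m\beta r\rceil,\qquad u=3m\Lambda+\log(2k).
\]
Note that $m\beta r=H\log^{1/k}(er)$. The first round is a fixed system $F$ on $\T^n$. Take $y$ and $G$ from Lemma~\ref{lem:round}(b), and let $U\subseteq\T^G$ be the projection of $F^{-1}(y)$. For $\theta_G\in U$, complete $\theta_G$ to $\tilde\theta$ by the lexicographically least solution in $[0,1]^{G^c}$ of
\[
F_{G^c}(\tilde\theta_{G^c})=y-F_G(\theta_G).
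\]
This completion is a Borel function of $F_G(\theta_G)$ alone.

We simulate the evaluator on $t_{\tilde\theta}$ in $k-1$ rounds with at most $m$ rows. In the first round, evaluate $F_G$ together with the $G$-parts of the probes that the evaluator selects after the answer $y$. This determines $\tilde\theta_{G^c}$. From then on, every score of $t_{\tilde\theta}$ can be computed from its $G$-part. If no completion exists, output zero.

Replace $\eta_i$ by zero outside $G$. The remaining weights sum to at least $1-18m/n\ge1-\delta$ for large $C_1$. We have $\Lambda=O_\delta((1+\log C_1)\log(er))$ and $\beta^{-(k-1)}\log(er)=\beta r$. So~\eqref{eq:size}, with $k-1$ in place of $k$, holds for large $C_1$.

The simulation therefore succeeds with probability at most $(2k-1)e^{-u}<e^{-3m\Lambda}\le\omega(U)$. It fails for some $\theta_G\in U$. By~\eqref{eq:cells}, the evaluator has error at least $\frac\tau2(1-4\delta)$ on the corresponding $t_{\tilde\theta}$.
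\end{proof}

\section{Upper bounds by gap widening}
\label{app:upper}

\paragraph{Polynomial thresholds.}
There is an absolute $c_0>0$ with the following property. For $x\in\R$, $0<\gamma\le1$ and $r\ge1$, some polynomial $\sigma_{x,\gamma}:[-1,1]\to[0,1]$ of degree at most $r$ satisfies
\begin{equation}
|\sigma_{x,\gamma}(z)-\ind\{z\ge x\}|\le2e^{-c_0r\gamma}
\qquad\text{whenever }|z-x|\ge\gamma .
\label{eq:step}
\end{equation}
The construction is standard~\cite{dgjsv}. By Jackson's theorem, a polynomial of degree at most $C_0/\gamma$ is within $1/8$ of the ramp that rises from $1/8$ to $7/8$ across $[x-\gamma,x+\gamma]$. Use its value as the bias of $\lfloor r\gamma/C_0\rfloor$ independent coins, and take the probability that at least half show heads. Hoeffding's inequality gives~\eqref{eq:step}.

\begin{proof}[Upper bound in Theorem~\ref{thm:ran}]
Put $K=\lceil5\cdot2^k/\delta\rceil$. Choose $\kappa\in(0,1)$ with
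\[
30kK\kappa\le\delta/2,\qquad\kappa(K+1)\log4\le c_0/2 .
\]
We may assume that $r$ exceeds a constant depending on $k$ and $\delta$. For smaller $r$, query the $m$ heaviest atoms and decrease $c$.

\emph{Thresholds.}
Let $\gamma_j=r^{-(k-j)/(k+1)}$ for $0\le j\le k$, so that $r\gamma_{j-1}=\gamma_j/\gamma_0=r^{j/(k+1)}$. Define sets of at most $K$ points by
\[
\mathcal C_{k-1}=\delta\mathbb Z\cap[-2,2],\qquad
\mathcal C_{j-1}=(\mathcal C_j-\gamma_j)\cup(\mathcal C_j+\gamma_j)\quad(1\le j<k).
\]
The seed $\xi$ is uniform on $\{0,1/N,\ldots,(N-1)/N\}$, where $N=\lceil1/\gamma_0\rceil$. For $z\in[-1,1]$ put
\begin{align*}
\chi_j(z)&=\#\{x\in\mathcal C_j:x-\gamma_j\le z-\xi<x+\gamma_j\}\qquad(0\le j<k),\\
\chi_k(z)&=\#\{x\in\mathcal C_{k-1}:x\le z-\xi\}.
\end{align*}
The value $\chi_k(z)$ locates $z$ within $\delta$. An interval of radius $\gamma\ge\gamma_0$ contains $\xi$ with probability at most $3\gamma$, so $\E\chi_j(z)\le3K\gamma_j$ for $j<k$.

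For $1\le j\le k$, the function $\chi_j$ is a signed sum of at most $2K$ thresholds at points of $\mathcal C_{j-1}+\xi$. By~\eqref{eq:step}, some polynomial $P_j$ of degree at most $r$ satisfies
\begin{equation}
|P_j(z)-\chi_j(z)|\le4Ke^{-c_0r\gamma_{j-1}}\qquad\text{whenever }\chi_{j-1}(z)=0 .
\label{eq:approx}
\end{equation}

\emph{Blocks and groups.}
Let $b=\lfloor\kappa^2/\gamma_0\rfloor$ and $n=b\lfloor m/k\rfloor\ge cH$. Split the $n$ heaviest atoms, or all atoms if there are fewer, into at most $\lfloor m/k\rfloor$ blocks of size at most $b$. Each block receives one probe per round. Write $t_i=t(x_i)$.

For each $1\le j<k$, divide each block evenly into $N_j=\lceil\kappa r\gamma_{j-1}\rceil$ groups. These have size at most $\kappa/\gamma_j+1\le2\kappa/\gamma_j$. For $j=k$ use $N_k=b\le\kappa r\gamma_{k-1}$ groups of size at most one.

Let $\mathcal V_j$ be the set of nonnegative integer vectors of length $N_j$ with sum at most $KN_j$. Then $|\mathcal V_j|\le2^{(K+1)N_j}$. Fix $h^{(j)}\in[0,1]^{N_j}$ such that
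\[
|\langle h^{(j)},v-v'\rangle|\ge\tfrac14|\mathcal V_j|^{-2}\qquad\text{for distinct }v,v'\in\mathcal V_j .
\]
A uniformly random vector violates this for a given pair with probability at most $\frac12|\mathcal V_j|^{-2}$, so such a vector exists.

\emph{The procedure on one block.}
Initially every index is active. In round $j$, query
\[
\sum_{i\text{ active}}h^{(j)}_{\operatorname{group}_j(i)}P_j(t_i),
\]
and choose $v\in\mathcal V_j$ for which $\langle h^{(j)},v\rangle$ is nearest to the answer. If $j<k$, deactivate every group whose entry in $v$ is nonzero. If $j=k$, read the entries of $v$ as the values $\chi_k(t_i)$ of the active indices, and output points of the corresponding intervals. Output zero wherever this rule specifies no point of $[-1,1]$, including outside the blocks.

Suppose that all active indices have $\chi_{j-1}(t_i)=0$, and that the vector of group sums of $\chi_j$ over active indices lies in $\mathcal V_j$. By~\eqref{eq:approx}, the answer is within $4Kbe^{-c_0r\gamma_{j-1}}$ of its ideal value. The separation is at least $4^{-K-2}e^{-c_0r\gamma_{j-1}/2}$. Since $b\le r$ and $r\gamma_{j-1}\ge r^{1/(k+1)}$, the error is less than half the separation for large $r$. The group sums are then decoded correctly. For $j<k$, every index that remains active has $\chi_j(t_i)=0$.

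\emph{Error.}
For an index $i$, let $\mathsf B(i)$ be its block and $\mathsf G_j(i)$ its group in round $j$. Define
\[
f_i=\sum_{l\in\mathsf B(i)}\chi_0(t_l)
+\sum_{j=1}^{k-1}\Bigl(\frac1{N_j}\sum_{l\in\mathsf B(i)}\chi_j(t_l)+\sum_{l\in\mathsf G_j(i)}\chi_j(t_l)\Bigr).
\]
Suppose $f_i<1$. Then $\chi_0$ vanishes on the block, and every vector of group sums lies in its $\mathcal V_j$; for $j=k$ this is automatic. By induction all rounds are decoded correctly, and $i$ is never deactivated. Hence $|t_i-\hat t_i|\le\delta$. With $\Phi_\xi(t)=\sum_{i\le n}p_if_i$, we obtain
\begin{equation}
d_q(d_t,d_{\hat t})\le\tfrac12\tau_n(q)+\tfrac\delta2+\Phi_\xi(t).
\label{eq:error}
\end{equation}
We have $b\gamma_0\le\kappa$, and for $1\le j<k$ also $b\gamma_j/N_j\le\kappa$ and $|\mathsf G_j(i)|\gamma_j\le2\kappa$. Therefore $\E f_i\le9kK\kappa\le\delta/2$, which completes the proof.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:det}]
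We derandomize the preceding $k$-round procedure using one extra round and $N$ extra probes. The function $\Phi_\xi(t)$ is a nonnegative combination of indicators that some $t_l$ lies in an interval of radius $\gamma\in\{\gamma_0,\ldots,\gamma_{k-1}\}$. For such an interval with center $x$, put
\[
\psi=\sigma_{x-2\gamma,\gamma}-\sigma_{x+2\gamma,\gamma}+4e^{-c_0r\gamma}.
\]
By~\eqref{eq:step},
\[
\ind_{[x-\gamma,x+\gamma]}\le\psi\le\ind_{[x-3\gamma,x+3\gamma]}+6e^{-c_0r\gamma}\quad\text{on }[-1,1].
\]
For large $r$ the last term is at most $\gamma$. The average of $\psi(t_l)$ over $\xi$ is then at most $10\gamma$.

Replacing each indicator by its $\psi$ gives $\widetilde\Phi_\xi\ge\Phi_\xi$, with $\E\widetilde\Phi_\xi(t)\le30kK\kappa\le\delta/2$. Each $\widetilde\Phi_\xi(t)$ is returned by one probe. Query all $N$ of them in a first round, and run the procedure with a minimizing $\xi$. By~\eqref{eq:error}, the error is at most $\frac12\tau_n(q)+\delta$.

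For the theorem, apply this construction with $k-1$ in place of $k$. Then $N=\lceil r^{1-1/k}\rceil\le m/2$, and at least $m/2\ge k$ probes remain for the blocks.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Here $\tau_h(q)\ge1-h/n$, and $\tau_h(q)=0$ for $h\ge n$. For the upper bound, use Theorem~\ref{thm:ran} with $\delta=\varepsilon/2$ and the least $m\ge k$ for which $cH\ge n$. For the lower bounds, choose $\delta$ with $\frac12-\delta>\varepsilon$. At least one probe is needed, as the inputs $t\equiv\pm1$ show. Theorem~\ref{thm:ran} forces $\max(m,k)\,r^{k/(k+1)}=\Omega_{k,\varepsilon}(n)$, and Theorem~\ref{thm:full} forces $m^3(r+\log m)=\Omega_\varepsilon(n)$.
\end{proof}

\section*{Module II. Position among earlier results}

\section{Nearest results and sources of the methods}

\paragraph{The workload-tail radius.}
The model, the error metric and the tail $\tau_m(q)$ are Liu's~\cite{liu}. That paper treats deterministic evaluators with $r=1$, and its lower bound uses the common kernel of the probes along one transcript. Theorems~\ref{thm:ran}--\ref{thm:full} concern nonlinear scores and include randomized evaluators, where that argument does not apply.

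\paragraph{Continuous measurements.}
Krieg, Novak and Ullrich~\cite{knu} recover a vector in $\R^n$ from $\lceil\log_2n\rceil+1$ adaptive continuous measurements, and ask what happens for narrower classes of functionals. The logarithmic order is optimal; see Ullrich~\cite{ullrich}, and Gao and Gao~\cite{gao}, who also discuss notes of Colbrook and Sadeghi and treat noisy measurements. For exact scores, these lower bounds give order $\log n$ probes in our setting. Corollary~\ref{cor:uniform} gives the exact order for additive polynomials with a fixed number of randomized rounds, and a polynomial lower bound with unlimited rounds and fixed degree.

Remark~5 of~\cite{knu} observes that one continuous measurement suffices after a random shift of a grid. Choosing a favorable grid or color before reading a cell index is the basis of the deterministic algorithms in~\cite{knu,gao}. Our constructions use both ideas. Gap widening is the additional step that produces the dependence on degree and rounds.

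\paragraph{Repeated sampling.}
Kazdan et al.~\cite{kazdan} predict pass@$r$ from limited samples, and Singh and Singh~\cite{singh} study what a fixed number of rollouts identifies about pass@$r$ curves. Their targets are aggregates over prompts. Our target is the success probability at each prompt, and only aggregate scores are observed.

\paragraph{Proof techniques.}
The use of the Borsuk--Ulam theorem for nonadaptive continuous information is classical, and the odd map in Appendix~\ref{app:fixed} is that of Hobby and Rice~\cite{hr}. Lemma~\ref{lem:balance} is a block version of the leverage reweighting in~\cite{cohen}. Step~2 of Lemma~\ref{lem:det} is the capacity argument of Gurvits~\cite{gurvits}, with fractional exponents as in~\cite{ao}. The tangent inequality in Step~3 is of the kind used for entropic independence~\cite{ajkpv}. The Markov property in Proposition~\ref{prop:rounds} is the rectangle property of communication protocols. To our knowledge, the negative-moment bound of Lemma~\ref{lem:det} and the round hierarchy derived from it are new.

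\end{document}
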